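# Constant Rank Suffices to Train Sobolev Kernel Sum-of-Squares Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

GloptiNets certify the minimum of a function on the $d$-dimensional torus by fitting it with a sum of $r$ squares of kernel mixtures. The fit is non-convex and comes with no guarantee of success. We prove such a guarantee at a rank $r$ that depends neither on the accuracy nor on the number $m$ of anchors. The setting is the Sobolev kernel of integer order $s>d/2$, $s\ge2$, trained by penalized least squares on well-spread anchors, for a $C^{s+2}$ function whose minimum value is known accurately enough. Suppose the minimizers are non-degenerate, isolated or not, with condition number $\kappa$, and let $r\ge C(d,s)\kappa$. Then every second-order critical point gives a certificate of size $O(m^{-(s/d-1/2)})$. Given the exact minimum value, its objective is within a factor $1+O(1/r)+o(1)$ of the semidefinite optimum as $m\to\infty$. With no assumption on the minimizers, rank $C(d,s)$ gives a slower rate. For $2\le r\le d+1$, there are local minimizers with error at least of order $1/m$, whatever the smoothness.

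## 1 Introduction

Let $f$ be a smooth function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with minimum $f_\star$. For every number $c$ and every non-negative function $g$,

$$f_\star\ \ge\ c-\|f-c-g\|_F,\qquad \|u\|_F=\sum_{\omega\in\mathbb Z^d}|\hat u_\omega| .\tag{1}$$

When $c$ is the value of $f$ at a candidate point, the norm in (1) is a *certificate*: it bounds the suboptimality of the candidate [2]. Beugnot, Mairal and Rudi [1] take

$$g=|h|^2,\qquad h(x)=R\,\big(K(x,\mathbf z_1),\dots,K(x,\mathbf z_m)\big)^\top,\qquad R\in\mathbb R^{r\times m},\tag{2}$$

where $K$ is a kernel and the $\mathbf z_i$ are anchors. They train this model by local search and check (1) afterwards. Choosing $r\ll m$ replaces a semidefinite program (SDP) with about $m^2$ unknowns by an unconstrained problem with $rm$ unknowns. Their reason for a small rank is that a good low-rank model exists. Whether local search finds one is left to experiments.

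The theory of low-rank factorizations does not settle this. Its guarantees *(a)* need $r$ of order $\sqrt m$ [7, 8], or *(b)* leave an absolute error of order $1/r$ [10], or *(c)* concern special problems, such as univariate polynomials [11] and synchronization [14]. In the problem studied below, the optimal value is of order $m^{-2s/d}$. An absolute error of $1/r$ is then useful only if the rank grows polynomially with $m$.

We show that for Sobolev kernels the rank need not grow at all. We prove the following.

- **Fast rates at constant rank.** For $C^{s+2}$ functions with non-degenerate minimizers, every approximate second-order critical point of rank $r\ge C(d,s)\kappa$ achieves the a priori rate of the convex model (Theorem 1). The model has $O(m)$ parameters.
- **Convergence for arbitrary minimizers.** Rank $C(d,s)$ gives certificates of any accuracy for every $C^{s+2}$ function, with more anchors (Theorem 2).
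- **A relative error bound.** In the non-degenerate case, given $f_\star$, exact second-order critical points are within a factor $1+O(1/r)+o(1)$ of the SDP value (Theorem 3).
- **A lower bound on the rank.** Theorem 1 fails for $2\le r\le d+1$ (Proposition 1).

### 1.1 Previous work

**Kernel SoS.** Kernel sum-of-squares (k-SoS) models were introduced in [4] and applied to global optimization in [3]. The certificate (1) and its a priori analysis are due to [2]. These analyses concern global solutions of convex programs. They rest on the fact that a smooth function with non-degenerate minimizers is, up to a constant, a sum of smooth squares [3]. This was extended to manifolds of minimizers in [5].

**Low-rank factorizations.** The model (2) is a Burer–Monteiro factorization [6]. For generic costs, its second-order critical points are optimal once $r^2/2$ exceeds the number of constraints [7, 8], and this order is necessary for general costs [9]. Legat, Yuan and Parrilo [11] proved that rank two suffices for univariate polynomials. Blekherman, Sinn, Velasco and Zhang [12] exhibited spurious critical points and local minima in several variables. We know of no published guarantee for multivariate sum-of-squares certificates in which the rank stays bounded as the error tends to zero.

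**Sources of the method.** Summing the Hessian over projected constant vectors goes back to the instability of harmonic maps into spheres [13]. It is also used for low-rank SDPs in [10, 14], and [15] gives recent thresholds for synchronization. In our problem the projection is singular at the minimizers of $f$, and the main new step removes this singularity. We also use pointwise interpolation inequalities in the manner of [16], sampling inequalities [21], and Whitney's gluing of local polynomials.

## 2 Training extended k-SoS models at constant rank

Fix an integer $s\ge2$ with $s>d/2$. Let $\mathcal H$ be the Sobolev space with the following norm and reproducing kernel:

$$\|w\|^2=\int_{\mathbb T^d}|w|^2+|\nabla^sw|^2,\qquad K(x,x')=\sum_{\omega\in\mathbb Z^d}\frac{e^{2\pi \mathrm i\,\omega\cdot(x-x')}}{1+|2\pi\omega|^{2s}} .$$

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm. The symbol $\lesssim$ hides constants that depend only on $d$ and $s$, and never on $r$.

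**Definition 1 (Sample).** A probability measure $\mu$ is a *sample of mesh $\eta$* if it is the image of Lebesgue measure under a measurable map $\pi:\mathbb T^d\to\mathbb T^d$ that moves each point by at most $\eta$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

Examples are a regular grid, any finite set of fill distance $\eta$ weighted by its Voronoi volumes, and Lebesgue measure itself.

**Definition 2 (Training problem).** Let $0<\lambda\le1$ and $t=\lambda^{1/(2s)}$. Let $\mu$ be a sample of mesh at most $c_0t$, where $c_0=c_0(d,s)>0$ is a small constant. Let $p\in C^{s+2}(\mathbb T^d)$ satisfy $0\le p\le1$ and $\|\nabla^2p\|_{\rm op}\le1$. Let $q=p+\delta$ for a constant $|\delta|\le\sqrt\lambda$. For $h\in\mathcal H^r$, put

$$g=|h|^2,\qquad u=g-q,\qquad E(h)=\|u\|_\mu^2+\lambda\|h\|^2 .$$

We call $h$ *stable* if, for all $w\in\mathcal H^r$,

$$|DE(h)[w]|\le\lambda^2\|w\|,\qquad D^2E(h)[w,w]\ge-\lambda\|w\|^2 .$$

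The main case is $p=f-f_\star$ and $q=f-c$. The bounds on $p$ and $\nabla^2p$ are obtained by rescaling $f$, and $\delta$ is the error of the candidate. The derivatives of $E$ are

$$DE[w]=4\!\int\! u\,h\cdot w\,d\mu+2\lambda\langle h,w\rangle,\qquad D^2E[w,w]=\int\!\big(8(h\cdot w)^2+4u|w|^2\big)d\mu+2\lambda\|w\|^2.\tag{3}$$

Since $q\le2$, the single inequality $DE[h]\le\lambda^2\|h\|$ implies

$$\|g\|_\mu^2+\lambda\|h\|^2\lesssim1.\tag{4}$$

The next lemma connects this definition to the finite model (2). Let $V$ be the span of the functions $K(\cdot,\mathbf z_i)$.

**Lemma 1 (Anchors).** Let $h\in V^r$.

*(a)* Suppose the anchors contain the support of $\mu$. If the stability inequalities hold for $w\in V^r$, then $h$ is stable. Likewise, an exact second-order critical point in $V^r$ is one in $\mathcal H^r$.

*(b)* Suppose instead that the anchors have fill distance $\eta'$, with $\eta'^{\,s-d/2}\le c_0\lambda^2$. Then every exact second-order critical point in $V^r$ is stable.

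*Proof.* Write $w=w_V+w_\perp$, with $w_V\in V^r$ and $w_\perp$ orthogonal to $V^r$. Then $w_\perp$ vanishes at the anchors. In case (a), $E(h+w)=E(h+w_V)+\lambda\|w_\perp\|^2$, which gives the claim.

In case (b), apply (A3) and (A4) of Appendix A with the nearest-anchor map. This gives $\sup|w_\perp|\lesssim\eta'^{\,s-d/2}\|w\|$. By (3) and (4), replacing $w_V$ by $w$ changes $DE$ by $O(c_0\lambda^2\|w\|)$ and decreases $D^2E$ by at most $O(c_0\lambda^2\|w\|^2)$. ∎

### 2.1 Guarantees for every stable point

**Definition 3 (Non-degenerate minimizers).** The function $p$ is *non-degenerate* if $S=\{p=0\}$ is a finite disjoint union of compact $C^{s+1}$ submanifolds without boundary, and the kernel of $\nabla^2p$ at each point of $S$ is the tangent space of $S$. Its *condition number* $\kappa\ge1$ is the inverse of the smallest non-zero eigenvalue of $\nabla^2p$ on $S$. We allow $S=\emptyset$, and set $\kappa=1$ if there is no such eigenvalue.

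This is the Morse–Bott condition of [5]. It covers any finite number of minimizers with positive definite Hessians. Below, $C_0$ depends only on $d$ and $s$.

**Theorem 1 (Fast rates at constant rank).** In the setting of Definition 2, let $p$ be non-degenerate. There are constants $\lambda_p,C_p>0$, depending only on $p,d,s$, such that the following holds. If $\lambda\le\lambda_p$ and $r\ge C_0\kappa$, then every stable point satisfies

$$E(h)\le C_p\lambda,\qquad \|q-g\|\le C_p,\qquad \|q-g\|_F\le C_p\,t^{\,s-d/2}.$$

Take a grid of $m\asymp t^{-d}$ points as both sample and anchors. The certificate is then $O(m^{-(s/d-1/2)})$, the order obtained in [2] for the convex model. The number of minimizers, the values of the other local minima and the higher derivatives of $p$ affect $C_p$ and $\lambda_p$, but not the rank.

**Theorem 2 (Arbitrary minimizers).** In the setting of Definition 2, suppose that $p\ge\varepsilon>0$, $\lambda\le\varepsilon^{s+1}$ and $r\ge C_0$. Then every stable point satisfies

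$$\|q-g\|_F\le C\,\varepsilon^{(1-s)/2}\,t^{\,s-d/2},$$

where $C$ depends only on $d$, $s$ and $\|p\|_{C^{s+2}}$.

To apply this to any $f\in C^{s+2}$, take $p=f-c$ with $\varepsilon\le f_\star-c\le2\varepsilon$, and $t=\varepsilon^{(s+1)/(2s-d)}$. Then (1) gives $f_\star$ up to $O(\varepsilon)$, with $O(\varepsilon^{-d(s+1)/(2s-d)})$ anchors. As $s$ grows, the exponent tends to $d/2$, that of the general bound of [19] for trigonometric polynomials.

The convex counterpart of the training problem is

$$E_{\rm sdp}=\inf_{A\succeq0}\ \|g_A-p\|_\mu^2+\lambda\operatorname{Tr}A,\qquad g_A(x)=\langle K(\cdot,x),AK(\cdot,x)\rangle,$$

over trace-class operators on $\mathcal H$. Let $T_\star=\inf\{\operatorname{Tr}A: A\succeq0,\ g_A=p\}$.

**Theorem 3 (Relative error).** In the setting of Theorem 1, let $\delta=0$ and $p\not\equiv0$. Then $0<T_\star<\infty$. After adjusting $\lambda_p$ and $C_p$, every exact second-order critical point in $\mathcal H^r$ satisfies

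$$E(h)\le\lambda\,(T_\star+C_p/r).$$

Moreover $E_{\rm sdp}/\lambda\to T_\star$ as $\lambda\to0$, uniformly in $\mu$. Hence $E(h)\le\big(1+O(1/r)+o(1)\big)E_{\rm sdp}$.

Theorems 1 and 2 are proved next. Theorem 3 is proved in Appendix D.

### 2.2 Averaging the Hessian

Put

$$\tau=\lambda^{1/(2s+2)},\qquad \rho=\sqrt{p+\tau^2}.$$

Non-negativity and the Hessian bound give $|\nabla p|^2\le2p$, so $\rho$ is 1-Lipschitz. Also $t\le\tau\le\rho\le\sqrt2$ and $q\le\rho^2$.

**Lemma 2 (Pointwise bound).** Every stable point satisfies $|h|\lesssim\rho$ on $\mathbb T^d$.

The proof, in Appendix B, uses only the first-order condition.

To use the second-order condition, write $p=|y|^2$ for a smooth vector function $y$. We would like to move $h$ in the directions $y_ke_j$, where $(e_j)$ is the standard basis of $\mathbb R^r$. These directions must first be made nearly orthogonal to $h$ at each point. For this we need a matrix field $B$ with $Bh\approx y$ and controlled derivatives. The obvious choice $B=yh^\top/p$ is singular on $S$.

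Differentiating $|h|^2\approx p$ gives $(\nabla h)^\top h\approx\nabla p/2$, so $\nabla p$ can be divided by $h$ without a denominator. Near non-degenerate minimizers, $y$ can be chosen as a linear combination of the derivatives of $p$. This division costs one derivative of $h$, which we recover by smoothing $\nabla h$ at the scale $\rho$. Appendix C carries this out and proves the following lemma.

**Lemma 3 (Approximate division).** Assume the hypotheses of Theorem 1, or those of Theorem 2 with $\kappa=1$, except for the bound on $r$. There are a number $G_0\ge1$ and a function $y\in\mathcal H^n$, with $n\le d+1$, both independent of $h$, such that

$$|y|^2=p,\qquad \|y\|+\|p\|\lesssim G_0 .$$

For each stable $h$ there is $B\in\mathcal H^{n\times r}$ such that, with $\Gamma^2=E(h)/\lambda+G_0^2$ and $W=|B|^2h-2B^\top y$,

$$\int g\,|y-Bh|^2d\mu\lesssim\kappa\lambda\Gamma^2,\qquad\|B\otimes h\|^2\lesssim\kappa\Gamma^2,\qquad\|W\|\lesssim\kappa\Gamma,\qquad\|g\|\lesssim\Gamma .$$

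In the first case, $G_0$ depends only on $p,d,s$. In the second, $G_0=C\varepsilon^{(1-s)/2}$, with $C$ depending only on $d,s,\|p\|_{C^{s+2}}$.

*Proof of Theorems 1 and 2.* Let $B_k\in\mathcal H^r$ be the $k$-th row of $B$, and set

$$v_{kj}=y_ke_j-h_jB_k .$$

Summing over $k$ and $j$ gives

$$\sum(h\cdot v_{kj})^2=g|y-Bh|^2,\qquad\sum|v_{kj}|^2=rp+h\cdot W,\tag{5}$$

and $\sum\|v_{kj}\|^2\le2r\|y\|^2+2\|B\otimes h\|^2$. Adding the second-order conditions for all the $v_{kj}$, we obtain

$$0\le 4r\!\int\! up\,d\mu+8\!\int\! g|y-Bh|^2d\mu+4\!\int\! u\,h\cdot W\,d\mu+3\lambda\sum\|v_{kj}\|^2.\tag{6}$$

Since $p=g-u-\delta$, the first-order condition in the direction $h$ gives

$$4\!\int\! up\,d\mu=DE[h]-2\lambda\|h\|^2-4\|u\|_\mu^2-4\delta\!\int\! u\,d\mu\ \le\ -E(h)+3\lambda .$$

In the direction $W$ it gives

$$4\!\int\! u\,h\cdot W\,d\mu\le(\lambda^2+2\lambda\|h\|)\|W\|\lesssim\kappa\lambda\Gamma^2 .$$

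With Lemma 3, inequality (6) becomes

$$rE(h)\le r\lambda\,(3+6\|y\|^2)+C_1\kappa\,\big(E(h)+\lambda G_0^2\big),\qquad C_1=C_1(d,s).$$

Take $C_0=2C_1$. For $r\ge C_0\kappa$, we get $E(h)\lesssim\lambda G_0^2$, so $\Gamma\lesssim G_0$.

Consequently $\|u\|\le\|g\|+\|q\|\lesssim G_0$. The sampling inequality (A5), with constant weight, gives

$$\|u\|_{L^2}\lesssim\|u\|_\mu+t^s\|u\|\lesssim t^sG_0 .$$

Split the Fourier series at $|\omega|=1/t$ and apply Cauchy–Schwarz to each part:

$$\|u\|_F\lesssim t^{-d/2}\|u\|_{L^2}+t^{s-d/2}\|u\|\lesssim t^{s-d/2}G_0 .\qquad∎$$

### 2.3 The rank must exceed $d+1$

**Proposition 1.** Let $2\le r\le d+1$ and $p=q=1$. For all small $\lambda$ and every sample of mesh at most $c_0t$, the objective $E$ has a local minimizer in $\mathcal H^r$ with

$$E(h)\gtrsim t^d,\qquad\|q-g\|_F\gtrsim t^d .$$

If the sample is finite and contained in the anchors, this minimizer lies in $V^r$.

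The proof is in Appendix E. As $t^d\gg\lambda$, the first conclusion of Theorem 1 fails at these ranks. On a grid with $m\asymp t^{-d}$, the certificate is at least of order $1/m$, however large $s$ is.

## 3 Algorithm and implementation

> **Algorithm 1.**
> *Data:* a rescaled function $f$, a value $c$, parameters $s,\lambda,r$.
> 1. Take a grid of mesh at most $c_0t$ as both sample and anchors.
> 2. Starting from $R=0$, minimize $E$ over $V^r$ by cubic regularization of Newton's method, in the norm of $\mathcal H$, until the iterate is stable.
> 3. Return the lower bound (1).

**Corollary 1.** Let $f-f_\star$ satisfy the assumptions on $p$ in Theorem 1, and let $r=\lceil C_0\kappa\rceil$. For small $\varepsilon$, choose $\lambda$ so that $C_pt^{s-d/2}=\varepsilon$, and suppose $|c-f_\star|\le\sqrt\lambda$. Then Algorithm 1 returns a certificate of size at most $\varepsilon$ after $O(\lambda^{-4})$ iterations. It uses $O(\varepsilon^{-d/(s-d/2)})$ parameters.

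*Proof.* We use Theorem 1 of [18]. Suppose the Hessian is $L$-Lipschitz on a convex set whose interior contains the initial sublevel set. Then one of the first $k$ iterates has gradient norm $O(L\gamma^2)$ and Hessian at least $-O(L\gamma)$, where $\gamma^3=E(0)/(kL)$.

Here $E(0)\le4$, so the sublevel set lies in $\{\|h\|\le2\lambda^{-1/2}\}$ and we can take $L\asymp\lambda^{-1/2}$. Stability holds once $\gamma$ is a small multiple of $\lambda^{3/2}$. Lemma 1(a) and Theorem 1 conclude. ∎

**Remark 1 (Evaluating the certificate).** Truncate $h$ to the frequencies $|\omega|\le1/t$. This keeps $g$ non-negative, does not increase $\|h\|$, and changes $g$ by $O(t^{s-d/2}\|h\|^2)$ in $F$-norm. The Fourier coefficients of $g$ are then finite sums.

The median-of-means estimator of [1] applies, with frequencies drawn proportionally to the Fourier coefficients of $K$. Its variance is controlled by $\|q-g\|\lesssim\|q\|+\|h\|^2$, which stays bounded in the setting of Theorem 1. So $O(\varepsilon^{-2})$ sampled frequencies suffice at any fixed confidence level.

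**Remark 2 (Trainable anchors).** Lemma 1(b) allows anchors unrelated to the sample. If each anchor is confined to its own cell of a fine enough grid, Theorem 1 covers every local minimizer in $R$ and the anchors jointly. For $s\ge d$, this takes $O(\varepsilon^{-16d/s})$ anchors.

## 4 Limitations

Our results concern the Sobolev kernel and a penalized squared loss. The implementation in [1] uses the Bessel kernel and a log-sum-exp loss, which we do not cover. We also require the anchors to fill the domain.

The constant $C_0(d,s)$ is not optimized, and our proof makes it at least exponential in $s$. We therefore do not establish that a rank proportional to $d$ suffices. We do not know whether the factor $\kappa$ is needed.

The constant $C_p$ may be exponential in $d$, so these are results for fixed dimension. The iteration bound in Corollary 1 shows polynomial convergence, and is not an improvement over interior-point methods.

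## 5 Conclusion

For Sobolev kernels and non-degenerate minimizers, a bounded number of squares is enough for local search to match the rate of the convex k-SoS model. The smallest sufficient rank lies between $d+2$ and $C(d,s)\kappa$. Closing this gap, and treating analytic kernels at constant rank, are the natural next questions.

## A Local polynomial approximation

We regard functions as periodic on $\mathbb R^d$. Let $M$ be the uncentered Hardy–Littlewood maximal operator, and fix $\alpha\in(1,2)$ with $s\alpha>d$.

Let $\Omega$ be a ball of radius $\ell\le1/5$, and $2\Omega$ its concentric double. Let $P=P_\Omega w$ be the Taylor polynomial of $w\in\mathcal H$ of degree $s-1$, averaged over $\Omega$. It depends linearly on $w$. By [17, Chapter 4],

$$\sup_{2\Omega}|\nabla^jP|\lesssim\ell^{-j}\sup_\Omega|w|,\tag{A1}$$

and, for $j<s$ and almost every $x\in2\Omega$,

$$|\nabla^j(w-P)(x)|\lesssim\int_{2\Omega}|x-x'|^{s-j-d}\,|\nabla^sw(x')|\,dx' .$$

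Summing over dyadic annuli, or using Hölder's inequality, gives respectively

$$|\nabla^j(w-P)(x)|\lesssim\ell^{s-j}M(|\nabla^sw|)(x)\qquad(0\le j\le s,\ \text{a.e. }x\in2\Omega),\tag{A2}$$

$$\sup_{2\Omega}|w-P|\lesssim\ell^s\Big(\operatorname*{avg}_{2\Omega}|\nabla^sw|^\alpha\Big)^{1/\alpha}.\tag{A3}$$

Young's convolution inequality also gives $\|\nabla^j(w-P)\|_{L^2(2\Omega)}\lesssim\ell^{s-j}\|\nabla^sw\|_{L^2(2\Omega)}$.

Now suppose the mesh satisfies $\eta\le c_1\ell$, with $c_1=c_1(d,s)$ small. For a polynomial $Q$ of degree at most $2s$, equivalence of norms gives

$$\sup_{2\Omega}|Q|\lesssim\operatorname*{avg}_\Omega|Q|\lesssim\operatorname*{avg}_\Omega|Q\circ\pi|+(\eta/\ell)\sup_{2\Omega}|Q| .$$

Absorbing the last term, we get

$$\sup_{2\Omega}|\nabla^jQ|\lesssim\ell^{-j}\operatorname*{avg}_\Omega|Q\circ\pi| .\tag{A4}$$

These bounds hold for Hilbert-valued functions, with constants independent of the target dimension. Indeed, the pointwise bounds can be applied to inner products with unit vectors.

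Finally, let $\psi>0$ vary by a bounded factor on balls of radius $2\ell$. Cover the torus by balls of radius $\ell$ whose doubles have bounded overlap. On each, write $w=P+(w-P)$ and use the bounds above. Summing gives, for $j<s$,

$$\int\psi|\nabla^jw|^2\lesssim\ell^{2(s-j)}\int\psi|\nabla^sw|^2+\ell^{-2j}\int\psi|w|^2d\mu .\tag{A5}$$

## B Proof of Lemma 2

Fix $x_0$. Put $\rho_0=\rho(x_0)$ and $t_0=(\lambda/\rho_0^2)^{1/(2s)}$, so that $t/2\le t_0\le\tau\le\rho_0$. Define

$$\psi(x)=\sum_{k\in\mathbb Z^d}\exp\Big(-\sqrt{1+|x-x_0+k|^2/t_0^2}\Big).$$

Then $\psi\lesssim1$, $|\nabla^j\psi|\lesssim t_0^{-j}\psi$, and $\psi\gtrsim1$ within distance $t_0$ of $x_0$. The function $\psi$ varies by a bounded factor at the scale $t_0$.

By the Leibniz rule and Young's inequality,

$$\langle h,\psi h\rangle\ge\tfrac34\int\psi|\nabla^sh|^2-C\sum_{j<s}t_0^{2(j-s)}\int\psi|\nabla^jh|^2 .$$

Apply (A5) with $\ell$ a small multiple of $t_0$, which is allowed when $c_0$ is small. Since $\lambda t_0^{-2s}=\rho_0^2$,

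$$2\lambda\langle h,\psi h\rangle\ge\lambda\int\psi|\nabla^sh|^2-C\rho_0^2\int\psi g\,d\mu .$$

Insert this in the formula for $DE[\psi h]$. Using $q\le\rho^2$ and Young's inequality, we get

$$\int\psi g^2d\mu+\lambda\int\psi|\nabla^sh|^2\lesssim\int\psi\,(\rho^4+\rho_0^4)\,d\mu+\lambda^2\|\psi h\| .$$

We have $\rho(x)\le\rho_0\big(1+\operatorname{dist}(x,x_0)/t_0\big)$, so the integral on the right is $O(\rho_0^4t_0^d)$. By (4), $\|\psi h\|\lesssim t_0^{-s}\lambda^{-1/2}=\rho_0/\lambda$. The last term is therefore at most a constant times

$$\lambda\rho_0=\rho_0^3t_0^{2s}\le\rho_0^4t_0^{2s-1}\le\rho_0^4t_0^d .$$

Let $\Omega$ be the ball of radius $t_0/5$ around $x_0$. By (A3) and (A4),

$$|h(x_0)|\lesssim\operatorname*{avg}_\Omega|h\circ\pi|+t_0^s\Big(\operatorname*{avg}_{2\Omega}|\nabla^sh|^2\Big)^{1/2}\lesssim\rho_0+t_0^s\rho_0^2\lambda^{-1/2}=2\rho_0 .\qquad∎$$

## C Proof of Lemma 3

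### C.1 A scale at each point

Let $\ell_0\le1/10$ be a positive constant, small in terms of $p$. We decrease it finitely many times below, independently of $h$ and $\lambda$. Choose $G_0\ge\max(3\ell_0^{-s},\|p\|_{C^{s+1}})$. Put $u_0=g-p$ and

$$G=G_0+\big(M|\nabla^sh|^\alpha\big)^{1/\alpha}+\lambda^{-1/2}M(|u_0\circ\pi|).$$

The maximal theorem gives $\|G\|_{L^2}\lesssim\Gamma$.

At almost every $x$, define $\ell=\ell(x)$ by

$$(\rho+\ell)\,\ell^{-s}=G .$$

The left side decreases in $\ell$, so $\ell\le\ell_0$. Put $a=\rho+\ell$ and $\sigma=\min(\rho,\ell)$. Call $x$ *rough* if $\ell\le\rho$, and *flat* otherwise. At flat points, $\ell^{1-s}\le G\le2\ell^{1-s}$.

We use three classes of fields $F$ with entries in $\mathcal H$. Each is defined by bounds that hold almost everywhere.

- *Order 0:* $|\nabla^jF|\lesssim\ell^{-j}$ for $j<s$, and $|\nabla^sF|\lesssim G/\rho$.
- *Order 1:* $|F|\lesssim\rho$, and $|\nabla^jF|\lesssim a\ell^{-j}$ for $1\le j\le s$.
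- *Remainder:* for $0\le j\le s$, $|\nabla^jF|\lesssim\rho\ell^{-j}$ at rough points and $|\nabla^jF|\lesssim\rho^{s-j}G$ at flat points.

Note that $\ell^{-s}\le G/\rho$. By the Leibniz rule, multiplication by a field of order 0 preserves both order 0 and order 1. A field of order 1 satisfies $|\nabla^sF|\lesssim G$, and hence $\|F\|\lesssim\Gamma$.

**The field $h$ has order 1.** By Lemma 2, $|h|\lesssim a$ on the ball of radius $\ell$ around $x$. On that ball, (A1) and (A2) give

$$|\nabla^jh(x)|\lesssim a\ell^{-j}+\ell^{s-j}G=2a\ell^{-j}.$$

Two consequences are $|\nabla^jh|\lesssim\rho\sigma^{-j}$ and $|\nabla^sg|\lesssim aG\lesssim G$. The latter proves $\|g\|\lesssim\Gamma$.

**Bounds on $p$.** For small $\ell_0$, the field $\varphi=\nabla p/2$ has order 1, and

$$|\nabla^jp|\lesssim\rho^2\sigma^{-j}\qquad(j\le s).\tag{7}$$

For the first two derivatives of $p$, these claims follow from $|\nabla p|^2\le2p$ and the Hessian bound. For higher derivatives, it suffices that $\ell_0\|p\|_{C^{s+1}}\le1$.

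**Division of remainders.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\xi=\chi(p/\tau^2)/p$, extended by zero. By (7) and the chain rule, $|\nabla^j\xi|\lesssim\rho^{-2}\sigma^{-j}$.

A remainder $\Theta$ satisfies $|\nabla^j\Theta|\lesssim\rho\,\sigma^{-j}(\sigma/\ell)^{s-1}$ at both kinds of points. Hence

$$|\nabla^j(\xi\Theta h^\top)|\lesssim\sigma^{-j}(\sigma/\ell)^{s-1}.$$

This is at most $\ell^{-j}$ for $j<s$, and $O(G/\rho)$ for $j=s$. Thus

$$\Theta\ \text{is a remainder}\quad\Longrightarrow\quad\xi\Theta h^\top\ \text{has order 0}.\tag{8}$$

### C.2 The case of Theorem 2

Take $G_0=3\ell_0^{-s}\varepsilon^{(1-s)/2}$. Then $G\ge2\rho^{1-s}$, so almost every point is rough. Since $\tau^2\le\varepsilon\le p$, we have $\rho\asymp\sqrt p$.

Set $y=\sqrt p$ and $B=h^\top/\sqrt p$. By (7), $y$ has order 1 and $B$ has order 0. So $B\otimes h$ and $W$ have order 1. Moreover

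$$g|y-Bh|^2=gu_0^2/p\lesssim u_0^2,\qquad\|u_0\|_\mu^2\lesssim\lambda\Gamma^2 .$$

Finally, (7) also holds with $\min(\rho,\ell_0)$ in place of $\sigma$, which gives $\|y\|\lesssim G_0$. This proves the lemma in this case.

### C.3 Dividing the gradient by $h$

Since $\rho$ is positive and 1-Lipschitz, there is a finite cover of the torus by balls $\Omega_i$ of center $x_i$ and radius $\rho(x_i)/20$, whose doubles have bounded overlap. There is also a smooth partition of unity $(\zeta_i)$ subordinate to it, with $|\nabla^j\zeta_i|\lesssim\rho^{-j}$ [20, Section 1.4]. On $2\Omega_i$, the function $\rho$ is comparable to $\rho(x_i)$.

Put $P_i=P_{\Omega_i}h$ and define

$$\beta=\sum_i\zeta_i\nabla P_i,\qquad\theta=\varphi-\beta^\top h,\qquad b=\beta^\top+\xi\,\theta h^\top .$$

Here $\beta$ is $r\times d$ and $b$ is $d\times r$. By construction,

$$\varphi-bh=(1-\xi g)\,\theta .\tag{9}$$

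**The field $\beta$ has order 0.** By (A1) and Lemma 2, $|\nabla^jP_i|\lesssim\rho^{1-j}$ on $2\Omega_i$. Thus $|\nabla^j\beta|\lesssim\rho^{-j}$ everywhere, which suffices at rough points.

At a flat point $x\in\Omega_i$, write

$$\beta=\nabla P_i+\sum_{i'}\zeta_{i'}\nabla(P_{i'}-P_i).$$

By (A2), and because $h$ has order 1, $|\nabla^{j+1}P_i(x)|\lesssim\ell^{-j}$. These derivatives vanish for $j\ge s-1$. Applying (A2) to both $P_i$ and $P_{i'}$ bounds the $j$-th derivative of the sum by $O(\rho^{s-1-j}G)$. This is $O(\ell^{-j})$ for $j<s$, and $O(G/\rho)$ for $j=s$.

**The field $\theta$ is a remainder.** It has order 1, which suffices at rough points. For flat points, write $\theta=\sum_i\zeta_i\theta_i$, where

$$\theta_i=\varphi-(\nabla P_i)^\top h=\tfrac12\nabla\big(p-|P_i|^2\big)-(\nabla P_i)^\top(h-P_i).\tag{10}$$

Fix any $x\in2\Omega_i$. Let $\tilde p_i$ be the Taylor polynomial of $p$ of degree $s$ at $x_i$. On $2\Omega_i$, we have $|\nabla^j(p-\tilde p_i)|\lesssim G_0\rho^{s+1-j}$ for $j\le s+1$. Consider the polynomial

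$$\tilde p_i-|P_i|^2=(\tilde p_i-p)-u_0+(h-P_i)\cdot(h+P_i).$$

After composition with $\pi$, each of the three terms has average absolute value $O(\rho^{s+1}G(x))$ on $\Omega_i$. For the second term, use the definition of $G$ and $\sqrt\lambda=\tau^{s+1}\le\rho^{s+1}$. For the third, use (A3) and $|h|+|P_i|\lesssim\rho$. So (A4) gives

$$\sup_{2\Omega_i}\big|\nabla^j(p-|P_i|^2)\big|\lesssim\rho^{s+1-j}G(x)\qquad(0\le j\le s+1).$$

With (10) and (A2), this yields $|\nabla^j\theta_i(x)|\lesssim\rho^{s-j}G(x)$ for $j\le s$ and almost every $x$. Hence $\theta$ is a remainder. By (8), **$b$ has order 0.**

**The defect is small.** Using (A3) in place of (A2) gives $\sup_{\Omega_i}|\theta_i|\lesssim\rho^sG(x)$ for $x\in2\Omega_i$. If $\pi(x)\in\Omega_i$, then $x\in2\Omega_i$. Therefore

$$|\theta(\pi(x))|\lesssim\rho(\pi(x))^s\,G(x).\tag{11}$$

Now $1-\xi g=1-\chi(p/\tau^2)-\xi u_0$. Everywhere, $|\theta|\lesssim\rho$, $g\lesssim\rho^2$ and $\xi\lesssim\rho^{-2}$. Thus

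$$g\,|\varphi-bh|^2\lesssim u_0^2+\tau^2|\theta|^2\,\mathbf 1_{\{p<2\tau^2\}} .$$

Integrating and using (11), we obtain

$$\int g\,|\varphi-bh|^2d\mu\lesssim\|u_0\|_\mu^2+\tau^{2s+2}\|G\|_{L^2}^2\lesssim\lambda\Gamma^2.\tag{12}$$

### C.4 The case of Theorem 1

For $x$ near $S$, let $\bar x$ be the nearest point of $S$ and $\nu=x-\bar x$. Let $N$ be the orthogonal projector onto the normal space of $S$ at $\bar x$. All three are $C^s$ functions of $x$. Define the $C^s$ matrices

$$A_1=I-N+\int_0^1N\,\nabla^2p(\bar x+\gamma\nu)\,N\,d\gamma,\qquad A_2=I-N+2\int_0^1(1-\gamma)\,N\,\nabla^2p(\bar x+\gamma\nu)\,N\,d\gamma .$$

They are positive definite near $S$. Taylor's formula gives $N\nabla p=A_1\nu$ and $p=\nu^\top A_2\nu/2$. Hence

$$\nu=2A_1^{-1}N\varphi,\qquad p=|X_0\varphi|^2,\qquad X_0=\sqrt2\,A_2^{1/2}A_1^{-1}N.\tag{13}$$

On $S$ we have $\|X_0\|_{\rm op}\le\sqrt{2\kappa}$. So $\|X_0\|_{\rm op}\le2\sqrt\kappa$ on a neighborhood of $S$.

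Choose smooth functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ is supported in that neighborhood and equals 1 near $S$. If $S$ is empty, take $\chi_1=0$. Put $X=\chi_1X_0$, $w=\chi_2\sqrt p$, and

$$y=\begin{pmatrix}X\varphi\\ w\end{pmatrix},\qquad B=\begin{pmatrix}Xb\\ (w/p)\,h^\top\end{pmatrix}.$$

Then $|y|^2=p$, and $y$ depends only on $p$. We take $G_0\ge\|y\|$.

On the support of $w$, $p$ is at least some $p_0>0$. Choose $\lambda_p$ so that $\tau^2\le p_0$, and take $\ell_0\le\sqrt{p_0}$. On this support, $p\asymp\rho^2$ and points are rough.

The derivatives of $X$, $w$ and $w/p$ up to order $s$ are bounded in terms of $p$. After decreasing $\ell_0$, the fields $X/\sqrt\kappa$ and $(w/p)h^\top$ therefore have order 0, and $w$ has order 1. The implied constants depend only on $d$ and $s$, because each derivative is allowed a factor $\ell^{-1}\ge\ell_0^{-1}$.

It follows that $B/\sqrt\kappa$ has order 0 and $y/\sqrt\kappa$ has order 1. So $B\otimes h/\sqrt\kappa$ and $W/\kappa$ have order 1, which gives the two norm bounds. Finally,

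$$y-Bh=\begin{pmatrix}X(\varphi-bh)\\-wu_0/p\end{pmatrix}.$$

Since $gw^2/p^2\lesssim1$, the remaining bound follows from (12). ∎

## D Proof of Theorem 3

In this appendix, implied constants may depend on $p$.

**The convex value.** Appendix C.4 gives $T_\star<\infty$, and $p\not\equiv0$ gives $T_\star>0$.

A sequence $A_n\succeq0$ of bounded trace has a subsequence converging weak-$*$ to some $A\succeq0$, with $\operatorname{Tr}A\le\liminf\operatorname{Tr}A_n$. Along it, $g_{A_n}\to g_A$ pointwise. The convergence is uniform, because $\|g_{A_n}\|\lesssim\operatorname{Tr}A_n$ and $\mathcal H$ embeds compactly in $C^0$. In particular, $T_\star$ is attained.

Clearly $E_{\rm sdp}\le\lambda T_\star$. Apply the same compactness to near-minimizers along any sequence $\lambda_n\to0$. Their losses and the meshes tend to zero, so the limit satisfies $g_A=p$. This proves $E_{\rm sdp}/\lambda\to T_\star$, uniformly in $\mu$.

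**Dividing the optimal decomposition.** Diagonalizing an optimal $A$ gives an $\ell^2$-valued function $y$ with $|y|^2=p$ and $\|y\|^2=T_\star$. Add $(M|\nabla^sy|^\alpha)^{1/\alpha}$ to $G$ and redefine $\ell$ accordingly. The estimates of Appendices C.1 and C.3 remain valid, and $\|G\|_{L^2}\lesssim1$ by Theorem 1. Since $|y|\le\rho$, the argument used for $h$ shows that $y$ has order 1.

Fix a small $\rho_1>0$, and consider the indices $i$ with $\rho(x_i)\le\rho_1$. Near $S$ we have $|\nu|\lesssim\sqrt p$. So there is a ball $\Omega_i^+$ around $x_i$, of radius comparable to $\rho(x_i)$, that contains the segments $[\bar x,x]$ for all $x\in2\Omega_i$. Put

$$Q_i=P_{\Omega_i^+}y,\qquad Y_i(x)=\int_0^1\nabla Q_i(\bar x+\gamma\nu)\,d\gamma .$$

For the other indices put $Y_i=0$. Define $Y=\sum_i\zeta_iY_i$ and $\Theta=y-Y\nu$. Take $\ell_0$ and $\tau$ small compared with $\rho_1$. Then the flat points and the set $\{p<2\tau^2\}$ meet only balls of the first kind.

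We claim that $Y$ has order 0 and that $\Theta$ is a remainder satisfying (11) whenever $p(\pi(x))<2\tau^2$. By (A1) and the chain rule, $|\nabla^jY|\lesssim\rho^{-j}$. This gives the required derivative bounds on $Y$ and $\Theta$ at rough points.

Let $x\in\Omega_i$ be flat. By (A2), $|\nabla^kQ_i(x)|\lesssim\ell^{1-k}$ for $k\ge1$. Expanding the polynomial around $x$ extends this bound to $\Omega_i^+$, since $\rho<\ell$. Hence $|\nabla^jY_i(x)|\lesssim\ell^{-j}$. The same expansion, applied to $Q_{i'}-Q_i$, gives

$$|\nabla^j(Y_{i'}-Y_i)(x)|\lesssim\rho^{s-1-j}G(x).$$

So $Y$ has order 0, exactly as for $\beta$.

Next, $y-Y_i\nu=(y-Q_i)+\bar Q_i$, where $\bar Q_i(x)=Q_i(\bar x)$. Since $y$ vanishes on $S$, (A3) bounds both terms by $O(\rho^sG(x))$ uniformly on $2\Omega_i$, for any $x\in2\Omega_i$. This proves (11) for $\Theta$.

If $x$ is flat, the chain rule also gives $\sup_{2\Omega_i}|\nabla^s\bar Q_i|\lesssim\ell(x)^{2-s}\lesssim G(x)$. Interpolating between the two sup-norm bounds, by (A1) and (A2), yields $|\nabla^j\bar Q_i|\lesssim\rho^{s-j}G(x)$. The term $y-Q_i$ obeys the same bound by (A2). Thus $\Theta$ is a remainder, and the claim holds.

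By (13), there is a $C^s$ matrix field $X'$ with $\nu=X'\varphi$ on the support of $Y$. Set

$$B=YX'b+\xi\Theta h^\top .$$

By (8), this field has order 0. By (9),

$$y-Bh=(1-\xi g)(\Theta+YX'\theta).$$

The proof of (12) now gives $\int g|y-Bh|^2d\mu\lesssim\lambda$. The fields $Bh$, $B\otimes h$ and $W$ have order 1, so their norms are $O(1)$.

**Summing the Hessian.** Use the directions $v_{kj}$ of Section 2.2, now with $k\in\mathbb N$. The identities (5) still hold, and

$$\sum\|v_{kj}\|^2=r\|y\|^2-2\langle y,Bh\rangle+\|B\otimes h\|^2\le rT_\star+O(1).$$

Exact first-order criticality gives $4\int up\,d\mu\le-2E(h)$ and $4\int u\,h\cdot W\,d\mu=O(\lambda)$. The exact second-order conditions therefore sum to

$$0\le-2rE(h)+2\lambda rT_\star+O(\lambda).\qquad∎$$

## E Proof of Proposition 1

**Low energy prevents zeros.** Suppose $E(h)\le c_2t^d$, with $c_2\le1$. Let $\Omega$ be any ball of radius $t/5$, and $P=P_\Omega h$. By (A3), $\sup_{2\Omega}|h-P|\lesssim\sqrt{c_2}$. Also $\operatorname{avg}_\Omega|u\circ\pi|\lesssim\sqrt{c_2}$. Applying (A4) to $P$, and then to $|P|^2-1$, gives $|g-1|\lesssim\sqrt{c_2}$ on $\Omega$.

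Fix $c_2$ so small that $1/2\le g\le3/2$ everywhere on this sublevel set. Each $h$ in it then defines a homotopy class of maps $h/|h|$ from $\mathbb T^d$ to the sphere $\mathbb S^{r-1}$.

**A trapped minimizer.** Let $\Phi:\mathbb T^{r-1}\to\mathbb S^{r-1}$ be a smooth map of degree one. For an integer $J\ge1$, put $h_0(x)=\Phi(Jx_1,\dots,Jx_{r-1})$. Then $E(h_0)\lesssim\lambda J^{2s}$. As $t^d/\lambda\to\infty$, for small $\lambda$ we can choose $J$ with

$$\lambda J^{2s}\asymp t^d,\qquad E(h_0)<c_2t^d .$$

Minimize $E$ over the part of the sublevel set in the homotopy class of $h_0$. This set is bounded and weakly closed, since $E$ is weakly lower semicontinuous and $\mathcal H$ embeds compactly in $C^0$. So a minimizer $h$ exists. It satisfies $E(h)<c_2t^d$, and small perturbations preserve the homotopy class. It is therefore a local minimizer of $E$ in $\mathcal H^r$.

**Its error is large.** The map $h/|h|$ has degree $J^{r-1}$ on each slice obtained by fixing $x_r,\dots,x_d$. The integral formula for the degree gives $J\lesssim\|\nabla h\|_{L^{r-1}}$. Since $r-1\le2s$ and $|h|\lesssim1$, the Gagliardo–Nirenberg inequality gives

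$$J\lesssim\|\nabla h\|_{L^{2s}}\lesssim\|h\|^{1/s}.$$

Thus $E(h)\ge\lambda\|h\|^2\gtrsim t^d$. The condition $DE[h]=0$ reads $-2\int ug\,d\mu=\lambda\|h\|^2$. Hence $\|u\|_F\ge\sup|u|\gtrsim t^d$.

Finally, the full first-order condition is $\lambda h=-2\int u(x)h(x)K(\cdot,x)\,d\mu(x)$. So $h\in V^r$ when the anchors contain the sample. ∎
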